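# On the Number of Integer Variables in Convex Formulations of Concave Mixed-Integer Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a concave quadratic program over a polytope, with $p$ integer variables and $k$ negative eigenvalues. Mesh partition turns it into a mixed-integer linear program of accuracy $\epsilon$, and indexing the mesh takes about $(k/2)\log_2(1/\epsilon)$ new integer variables. We ask whether general integer variables, auxiliary variables and arbitrary convex semialgebraic constraints can do better. For formulations that do not depend on the linear part of the objective, they cannot in the worst case. For any polynomial bound on the size, we construct instances on which such formulations need $(1-o(1))\big(p+(k/2)\log_2(1/\epsilon)\big)$ integer variables, as $\epsilon\to0$ with $\log(p+k)=o(\log(1/\epsilon))$. We also prove that every exact mixed-integer convex semialgebraic formulation of the cut polytope on $m$ nodes has $\Omega(m)$ integer variables or size $2^{\Omega(m)}$. Size counts the variables and the degrees of the defining polynomials. No complexity assumption is used.

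*Key words:* mixed-integer quadratic programming; mixed-integer convex formulations; lower bounds

## 1 Introduction

A *Concave Mixed-Integer Quadratic Programming* (Concave MIQP) problem has the form

$$
\begin{aligned}
\text{minimize}\quad & g(x):=x^\top Hx+h^\top x\\
\text{subject to}\quad & x\in P\\
& x\in\mathbb Z^p\times\mathbb R^{n-p}.
\end{aligned}\tag{1}
$$

Here $P$ is a rational polytope given by linear inequalities, and $H$ is a rational negative semidefinite matrix of rank $k$. We denote the feasible region by $\mathcal F$ and assume that it is nonempty. All logarithms are in base 2.

Problem (1) has two sources of nonconvexity: the integer variables and the negative eigenvalues. One negative eigenvalue already makes it $\mathcal{NP}$-hard [24]. Del Pia [10], building on Vavasis [27], showed that the second source can be traded for the first. His algorithm covers $\mathcal F$ with $2^p$ subregions defined through parity. It lays a mesh of $\lceil\sqrt{k/\epsilon}\rceil^k$ cells on each subregion, and solves a mixed-integer linear program in each cell. If the cells are indexed by binary variables, each negative eigenvalue costs half an integer variable per bit of accuracy.

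The number of integer variables governs the running time of mixed-integer algorithms, so one would like to know whether this rate is the best possible. A general integer variable can take many more than two values. Auxiliary variables can shorten a description exponentially: a *convex* square is approximated by $O(\log(1/\epsilon))$ linear constraints and no integer variable [6]. Nonlinear convex constraints give yet more freedom. We show that these devices together do not improve the rate, and do not save the original integer variables either.

### 1.1 Our contribution

We first define formulations and their size. An *instance* is a triple $(H,P,p)$, and the vector $h$ is left free. For a given $h$, let $g_{\min}$ and $g_{\max}$ be the minimum and the maximum of $g$ on $\mathcal F$.

Let $K$ be a convex set of points $(x,\tau,u,z)\in\mathbb R^n\times\mathbb R\times\mathbb R^r\times\mathbb R^q$, and let $K_I$ be the set of its points with $z\in\mathbb Z^q$. We call $K$ an *$\epsilon$-formulation with $q$ integer variables* if:

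- **(F1)** for every $x\in\mathcal F$ there are $u,z$ with $(x,x^\top Hx,u,z)\in K_I$;
- **(F2)** for every $h\in\mathbb R^n$, all points of $K_I$ satisfy $\tau+h^\top x\ge g_{\min}-\epsilon(g_{\max}-g_{\min})$.

Thus, minimizing $\tau+h^\top x$ over $K_I$ gives the optimal value of (1), up to the error allowed in [10, 27]. Points of $K_I$ need not satisfy $x\in\mathcal F$. Any original integer variable that the formulation keeps is counted in $q$.

A set $K\subseteq\mathbb R^D$ has *size* at most $s$ if membership in $K$ is determined by the signs of finitely many real polynomials whose degrees sum to at most $s-D$. Neither the coefficients nor the number of monomials are restricted. A linear constraint contributes 1 to the size. A linear matrix inequality of order $t$ contributes at most $t(t+1)/2$, through the coefficients of the characteristic polynomial. The same holds for a hyperbolicity cone of degree $t$.

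Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $p\ge0$, $k\ge1$, $s\ge2$ be integers, let $\epsilon\in(0,1)$, and set $\nu:=p+k\log(1/\epsilon)$. Assume $\nu\le s\le\epsilon^{-c}$. Then there is an explicit instance with $p$ integer variables, $k$ negative eigenvalues and encoding length at most $\nu^C$, for which every $\epsilon$-formulation of size at most $s$ satisfies*

$$q\ \ge\ p+\frac k2\log\frac1\epsilon-C\,(k+\log\nu)\log s .$$

*The same instance has a linear $\epsilon$-formulation of size at most $\nu^C$ with $q=p+k\left\lceil\frac12\log\frac{4k}{\epsilon}\right\rceil$.*

If $s$ is polynomial in $\nu$ and $\epsilon\to0$ with $\log(p+k)=o(\log(1/\epsilon))$, the two bounds agree up to a factor $1+o(1)$. For fixed $p$ and $k$ they differ by $O((\log\log(1/\epsilon))^2)$. In that case the upper bound extends to all instances, up to an additive constant (Section 2.4).

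Some restriction like $s\le\epsilon^{-c}$ is needed. Every convex body can be approximated by a sublevel set of one convex polynomial, of degree polynomial in the dimension and in $1/\epsilon$ (cf. [3]).

The key step holds for arbitrary convex sets, semialgebraic or not. If a formulation has too few integer variables, then all of them can be *fixed* so that the remaining convex problem still expresses binary quadratic programming. Let

$$\mathrm{COR}_m:=\operatorname{conv}\{\xi\xi^\top:\xi\in\{0,1\}^m\}$$

be the correlation polytope. It is linearly isomorphic to the cut polytope on $m+1$ nodes [9].

**Theorem 2.** *Let $p\ge0$ and $k,\ell\ge1$ be integers such that $d:=p+k\ell$ exceeds an absolute constant. There is an explicit instance $\mathcal I(p,k,\ell)$, with $p$ integer variables, $k$ negative eigenvalues and encoding length polynomial in $d$, that has the following property. Let $K$ be any $\epsilon$-formulation with $q\le d-15m\log d$, where $m$ is a positive integer. Then there are an affine subspace $E$, on which $z$ is a constant integer vector, and a linear map $\Pi$ such that*

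$$\mathrm{COR}_m\subseteq\Pi(K\cap E)\subseteq \mathrm{COR}_m+[-\delta,\delta]^{m\times m},\qquad \delta:=d^{122}\,4^\ell\epsilon .$$

Theorem 2 transfers lower bounds from convex to mixed-integer convex formulations. For example, suppose that a linear image of a polyhedron contains $\mathrm{COR}_m$ and satisfies $\langle 2\operatorname{Diag}(a)-aa^\top,\Xi\rangle\le2$ for all $a\in\{0,1\}^m$. Then the polyhedron has $2^{\Omega(m)}$ facets [7]. Hence, for $\epsilon\le4^{-\ell}d^{-124}$, a linear $\epsilon$-formulation of $\mathcal I(p,k,\ell)$ with $q\le0.99d$ needs $2^{\Omega(d/\log d)}$ inequalities.

Our last result concerns the correlation polytope itself.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $m$. Let $K\subseteq\mathbb R^r\times\mathbb R^q$ be a convex set of size at most $s$, and let $\Pi$ be an affine map with $\operatorname{conv}\Pi\big(K\cap(\mathbb R^r\times\mathbb Z^q)\big)=\mathrm{COR}_m$. Then $q+\log s\ge cm$.*

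This is tight up to the value of $c$. The standard linearization has $q=m$ and $s=O(m^2)$, and the list of vertices gives $q=0$ and $s=2^{O(m)}$.

We point out two limitations. Our theorems concern formulations that serve all linear objectives at once, and they are not lower bounds for arbitrary algorithms. Moreover, we obtain the sharp leading constant only for the instances that we construct. We do not know if polynomial-size formulations of $\mathrm{COR}_m$ need $(1-o(1))m$ integer variables.

### 1.2 Related lower bounds

The running time in [10] is justified there under the assumption $\mathcal P\ne\mathcal{NP}$, and so is that of its extension to indefinite objectives [11]. Those arguments do not identify the exponent $k/2$.

Lubin, Vielma, and Zadik [21] use parity to bound the number of integer variables needed to represent a nonconvex *set*. Their midpoint lemma does not apply when only optimal values must be preserved, because the convex hull is then a valid formulation with $q=0$. Any lower bound in our setting must therefore involve the size.

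Bounds of this kind were introduced by Hildebrand, Weismantel, and Zenklusen [17]. Cevallos, Weltge, and Zenklusen [8] proved that mixed-integer *linear* formulations of the cut polytope with $2^{cm}$ inequalities need $\Omega(m/\log m)$ integer variables. See [25] for stable set and knapsack. The method of [8] removes the integer variables through the flatness theorem, at the cost of a factor $q^{O(q)}$ in the size. Theorem 3 closes the resulting gap for the cut polytope, and it allows nonlinear constraints. (A linear formulation with $f$ inequalities has size $O(f+q+m^2)$ in our sense, once it is projected onto its slacks, $z$ and $\Pi$.) In place of flatness we use Doignon's theorem [12]. It rests on the same parity argument as [10] and costs only a factor $2^q$, which is why the leading term in Theorem 1 is sharp.

Without integer variables, lower bounds for $\mathrm{COR}_m$ are due to Fiorini et al. [14] for linear formulations, and to Lee, Raghavendra, and Steurer [19] for semidefinite ones. Exponential lower bounds for semidefinite formulations appear in the recent preprints [13, 18], and we claim no novelty for that case. Convex semialgebraic sets need not have semidefinite representations [26], so we prove the bound that we need in Section 2.3.

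Several ingredients of our proofs are borrowed. Encoding many bits with one concave square goes back to [24], and the folding construction is that of [5, 6]. The set system in Section 2.1 is the Nisan–Wigderson design [23]. Integer centerpoints are studied in [4]. Interpolating averages over knapsack constraints at a half-integer is an idea of Grigoriev [16]. Section 3 uses the Yao–Yao partition [28] in the manner of [1], an induction in the style of Frankl and Rödl [15], and Lueker's analysis of random subset sums [22].

## 2 Proof of the main result

In this section we construct the instances, prove Theorem 2, and deduce Theorem 1. Norms of matrices are taken entrywise.

### 2.1 The instances

The variables $x$ of $\mathcal I(p,k,\ell)$ consist of a vector $b\in[0,1]^d$ and two groups of continuous variables. The first $p$ entries of $b$ are the integer variables. The other entries form $k$ blocks of length $\ell$. We denote by $\bar b$ a binary vector closest to $b$.

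The first group lets one concave square push a whole block towards binary values. Consider block $j$, and write its entries as $b_1,\dots,b_\ell$. We introduce a variable $y_j$, and variables $w_i,w_i^+,w_i^-$ that belong to this block only. For $i=1,\dots,\ell$ we impose

$$w_i^++w_i^-=2^{i-1}+w_{i-1},\qquad w_i=w_i^+-w_i^-,\qquad y_j=2^{-\ell}w_\ell,\tag{2}$$

$$w_0=0,\qquad w_i^+\ge b_i,\qquad w_i^-\ge1-b_i.\tag{3}$$

Define the affine function $\lambda_j:=4^{-\ell}\sum_{i=1}^\ell(4^{i-1}+2^iw_{i-1})$. Equations (2) give $(2^{i-1}+w_{i-1})^2-w_i^2=4w_i^+w_i^-$. Summing over $i$, we obtain

$$\lambda_j+4^{-\ell}w_0^2-y_j^2=4^{-\ell}\sum_{i=1}^\ell 4w_i^+w_i^-.\tag{4}$$

By (2), (3) and induction, $|w_i|\le w_i^++w_i^-\le2^i-1$. Therefore

$$\min\{b_i,1-b_i\}\le4b_i(1-b_i)\le4w_i^+w_i^-\le4^i.$$

We set $x^\top Hx:=-\sum_{j=1}^ky_j^2$ and $\Psi(x):=x^\top Hx+\sum_{j=1}^k\lambda_j$. Every feasible $x$ then satisfies

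$$4^{-\ell}\|b-\bar b\|_1\le\Psi(x)\le 4k/3.\tag{5}$$

The second group computes a redundant encoding of $b$. Let $Q$ be the smallest prime with $Q\ge d^{20}$, so that $Q\le2d^{20}$, and let $N:=Q^2$. For $b\in\{0,1\}^d$ define

$$f_b(\alpha):=\sum_{i=1}^db_i\alpha^{i-1},\qquad S_b:=\{(\alpha,f_b(\alpha)):\alpha\in\mathbb F_Q\}\subseteq\mathbb F_Q^2 .$$

Let $\chi(b)\in\{0,1\}^N$ be the incidence vector of $S_b$. Each $S_b$ has $Q$ elements, and two distinct sets share fewer than $d$ elements.

For each ordered pair $(\alpha,\alpha')\in\mathbb F_Q^2$ we build a network with nodes $(i,\gamma,\gamma')$, where $0\le i\le d$ and $\gamma,\gamma'\in\mathbb F_Q$. From node $(i-1,\gamma,\gamma')$ there is, for each $e\in\{0,1\}$, an arc with label $e$ to node $(i,\gamma+e\alpha^{i-1},\gamma'+e\alpha'^{\,i-1})$. We add variables and constraints describing a nonnegative unit flow from $(0,0,0)$ to the last layer. We require the flow on the arcs with label 1 that enter layer $i$ to sum to $b_i$. Finally, we call $Y_{(\alpha,\gamma),(\alpha',\gamma')}$ the flow entering node $(d,\gamma,\gamma')$. This defines a matrix $Y\in[0,1]^{N\times N}$.

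By path decomposition, each of these flows is induced by a random binary vector with mean $b$. That vector differs from $\bar b$ with probability at most $\|b-\bar b\|_1$. Hence

$$\|Y-\chi(\bar b)\chi(\bar b)^\top\|_\infty\le\|b-\bar b\|_1.\tag{6}$$

This completes the description of the instance. It is bounded, and its encoding length is polynomial in $d$.

Every $b\in\{0,1\}^d$ extends to a feasible point $x(b)$. In each network we send the flow along the path with labels $b$. In each block we put $w_i^+=b_i(2^{i-1}+w_{i-1})$ and $w_i^-=(1-b_i)(2^{i-1}+w_{i-1})$. This satisfies (3), because $2^{i-1}+w_{i-1}\ge1$. At $x(b)$ we have $\Psi=0$ and $Y=\chi(b)\chi(b)^\top$.

**Claim 1.** *Let $K$ be an $\epsilon$-formulation of $\mathcal I(p,k,\ell)$. At every point of $K_I$ with $\tau+\sum_j\lambda_j=0$, the matrix $Y$ is within distance $\eta:=2k4^\ell\epsilon$ of $\operatorname{conv}\{\chi(b)\chi(b)^\top:b\in\{0,1\}^d\}$ in the norm $\|\cdot\|_\infty$.*

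*Proof of claim.* Let $U$ be a matrix with $\|U\|_1=1$, and let $U_0:=\min_b\langle U,\chi(b)\chi(b)^\top\rangle$. Up to an additive constant, the function

$$\Psi(x)+4^{-\ell}\big(\langle U,Y\rangle-U_0\big)$$

is the objective of (1) for some $h$. By (5) and (6), its values on $\mathcal F$ lie in $[0,2k]$. By (F2), every point of $K_I$ satisfies

$$\tau+\sum_j\lambda_j+4^{-\ell}\big(\langle U,Y\rangle-U_0\big)\ge-2k\epsilon.$$

So the points in the statement satisfy $\langle U,Y\rangle\ge U_0-\eta$ for every such $U$. The claim follows from the separation theorem. ◇

### 2.2 Fixing the integer variables

We now prove Theorem 2. We first choose the value at which the integer variables will be fixed. In what follows, the whole space also counts as a closed halfspace.

**Claim 2.** *Let $X$ be a finite nonempty set and let $z:X\to\mathbb Z^q$. There is $v\in\mathbb Z^q$ such that every closed halfspace containing $v$ contains $z(b)$ for at least $2^{-q}|X|$ elements $b\in X$.*

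*Proof of claim.* Doignon's theorem [12] states that finitely many convex sets in $\mathbb R^q$ have a common integer point, provided that any $2^q$ or fewer of them do. Consider the sets $\operatorname{conv}z(X')$ with $X'\subseteq X$ and $|X\setminus X'|<2^{-q}|X|$. Any $2^q$ such subsets $X'$ have a common element. Hence all these convex sets contain a common integer point $v$.

Suppose that a closed halfspace containing $v$ violates the statement. The elements mapped outside it form one of the subsets $X'$, and $v\notin\operatorname{conv}z(X')$. This is a contradiction. ◇

For $R\subseteq\mathbb F_Q^2$ and $b\in\{0,1\}^d$, define the integer

$$\xi_R(b):=|R\cap S_b|-\frac{Q-1}2 .$$

The next claim shows that, for a random $R$, this function takes both values 0 and 1 many times on any large set. What matters is that the failure probability is small enough for a union bound over all halfspaces.

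**Claim 3.** *Let $A\subseteq\{0,1\}^d$ with $|A|\ge d^{14}$, let $e\in\{0,1\}$, and let $R$ be a uniformly random subset of $\mathbb F_Q^2$. With probability at least $1-2^{-d^3}$, at least $|A|/d^{15}$ elements $b\in A$ satisfy $\xi_R(b)=e$.*

*Proof of claim.* Choose in $A$ at least $|A|/d^{15}$ disjoint groups of $d^{14}$ elements each, and fix one group. For $b$ in the group, let $S_b'$ be the part of $S_b$ covered by the other sets of the group. Then $|S_b'|\le d^{15}\le Q/2$.

Reveal $R$ on the union of the sets $S_b'$. By Hoeffding's inequality, except with probability $2d^{14}\exp(-2d^5)$, every $b$ in the group satisfies

$$\big|\,|R\cap S_b'|-|S_b'|/2\,\big|\le\sqrt Q.$$

Assume that this holds. The sets $S_b\setminus S_b'$ are pairwise disjoint and have not been revealed. So the numbers $|R\cap(S_b\setminus S_b')|$ are independent binomial variables, each with between $Q/2$ and $Q$ trials. We have $\xi_R(b)=e$ when the variable of $b$ equals a prescribed integer within distance $\sqrt Q+1/2$ of its mean. By Stirling's formula, this has probability $\Omega(Q^{-1/2})=\Omega(d^{-10})$.

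Therefore the group contains no $b$ with $\xi_R(b)=e$ with probability $\exp(-\Omega(d^4))$. There are at most $2^d$ groups, and the claim follows because $d$ is large. ◇

Let $K$ and $m$ be as in Theorem 2. For $b\in\{0,1\}^d$, let $\omega(b)\in K_I$ be a point given by (F1) for $x(b)$, and let $z(b)$ be its vector of integer variables. Let $v$ be given by Claim 2 for this map $z$.

**Claim 4.** *There are sets $R_1,\dots,R_m$ such that the map $\xi(b):=(\xi_{R_1}(b),\dots,\xi_{R_m}(b))$ satisfies*

$$v\in\operatorname{conv}\{z(b):\xi(b)=\bar\xi\}\qquad\text{for every }\bar\xi\in\{0,1\}^m.$$

*Proof of claim.* Let $\mathcal A_0$ be the family of the preimages under $z$ of the closed halfspaces that contain $v$. Each member has at least $2^{d-q}\ge d^{15m}$ elements. Halfspaces of $\mathbb R^q$ have VC-dimension at most $q+1\le d+1$, so the Sauer–Shelah lemma gives $|\mathcal A_0|\le2^{(d+1)^2}$.

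For $i=1,\dots,m$ we choose a set $R_i$, and we let $\mathcal A_i$ consist of the sets $\{b\in A:\xi_{R_i}(b)=e\}$ with $A\in\mathcal A_{i-1}$ and $e\in\{0,1\}$. There are at most $2^{(d+1)^2+m}<2^{d^3}$ pairs $(A,e)$. By Claim 3 and induction, we can choose $R_i$ so that every member of $\mathcal A_i$ has at least $d^{15(m-i)}$ elements.

In particular, all members of $\mathcal A_m$ are nonempty. This means that each set $\{z(b):\xi(b)=\bar\xi\}$ meets every closed halfspace containing $v$. Hence its convex hull contains $v$. ◇

Let $B\in[-1,1]^{m\times N}$ be the matrix whose row $i$ is the incidence vector of $R_i$, with $(Q-1)/(2Q)$ subtracted from each entry. Then $B\chi(b)=\xi(b)$. We let $\Pi$ map a point to $BYB^\top$, and we define $E$ by the equations

$$z=v,\qquad\tau+\sum_j\lambda_j=0,\qquad(BYB^\top)_{ii}=(B\operatorname{diag}Y)_i\quad(i=1,\dots,m).\tag{7}$$

Let $\bar\xi\in\{0,1\}^m$. Every $\omega(b)$ with $\xi(b)=\bar\xi$ is mapped by $\Pi$ to $\bar\xi\bar\xi^\top$, and it satisfies all equations in (7) except possibly $z=v$. By Claim 4, some convex combination of these points also satisfies $z=v$. Since $K$ is convex, this proves $\mathrm{COR}_m\subseteq\Pi(K\cap E)$.

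Conversely, take a point of $K\cap E$. It belongs to $K_I$. By Claim 1, there is a random binary vector $b$ with $\|Y-\mathbb E\,\chi(b)\chi(b)^\top\|_\infty\le\eta$. Write $\xi=\xi(b)$. Using the last equations in (7), we get

$$\|BYB^\top-\mathbb E\,\xi\xi^\top\|_\infty\le N^2\eta,\qquad\mathbb E\,[\xi_i(\xi_i-1)]\le2N^2\eta .$$

As $\xi_i$ is an integer, it lies outside $\{0,1\}$ with probability at most $N^2\eta$. Let $\hat\xi$ be obtained from $\xi$ by replacing each non-binary entry with 0. Since $|\xi_i\xi_j|\le N$, the matrix $\mathbb E\,\hat\xi\hat\xi^\top\in\mathrm{COR}_m$ is within distance $2N^3\eta$ of $\mathbb E\,\xi\xi^\top$. So the distance from $BYB^\top$ to $\mathrm{COR}_m$ is at most

$$3N^3\eta=6kQ^64^\ell\epsilon\le384\,d^{121}4^\ell\epsilon\le\delta .$$

This concludes the proof of Theorem 2. □

### 2.3 Convex sets of small size

For $a\in\mathbb Z^m$ and $t\in\mathbb Z$, consider the affine function

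$$\sigma_{a,t}(\Xi):=a^\top\Xi a-(2t+1)\,a^\top\operatorname{diag}\Xi+t(t+1).$$

For binary $\xi$ we have $\sigma_{a,t}(\xi\xi^\top)=(a^\top\xi-t)(a^\top\xi-t-1)\ge0$. Thus $\sigma_{a,t}\ge0$ is valid for $\mathrm{COR}_m$.

We show that a convex lifting of small size violates one of these inequalities. The idea is to average the lifted points over the slices $a^\top\xi=t$. For a random $a$, these averages lie very close to a curve of degree two. The curve violates an inequality between any two consecutive slices, but it can leave a set of small size only a few times.

The *density* of $X\subseteq\{0,1\}^m$ is $|X|/2^m$. For a positive integer $W$, a *$W$-random vector* $a\in\mathbb Z^m$ is drawn as follows. We pick a uniformly random set of *active* coordinates. The active entries are independent and uniform in $\{-W,\dots,W\}$, and the other entries are zero.

**Proposition 1.** *Let $m$ exceed an absolute constant, and let $X\subseteq\{0,1\}^m$ have density at least $\beta>0$. Let $K$ be a convex set of size at most $s$, let $\Pi$ be an affine map, and let $\omega(\xi)\in K$ satisfy $\Pi(\omega(\xi))=\xi\xi^\top$ for all $\xi\in X$. Let $W$ be an integer with*

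$$(ms/\beta)^{10}\le W\le2^{m/40},$$

*and let $a$ be $W$-random. With probability at least $4/5$, there are an integer $t$ with $|t|\le6\sqrt m\,W$ and a point $\omega^*\in K\cap\operatorname{aff}\omega(X)$ such that $\sigma_{a,t}(\Pi(\omega^*))\le-1/8$.*

*Proof.* All constants hidden in this proof are absolute. Choose $\xi^1,\dots,\xi^r\in X$ so that the points $\omega(\xi^i)$ span a simplex of maximum volume in $\operatorname{aff}\omega(X)$. Then $r\le s+1$. Let $\zeta(\xi)\in\mathbb R^r$ be the barycentric coordinates of $\omega(\xi)$. By maximality, $\zeta(\xi)\in[-1,1]^r$. For $t\in\mathbb Z$ define

$$M(t):=2^{-m}\sum_{\xi\in X:\ a^\top\xi=t}\zeta(\xi).$$

Note that $\mathbf 1^\top M(t)$ is the density of the slice $\{\xi\in X:a^\top\xi=t\}$.

We first show that $M$ varies slowly. The characteristic function of one entry of $a$ is

$$\phi(\theta):=\mathbb E\,e^{2\pi\mathrm i\theta a_1}=\frac12+\frac{\sin((2W+1)\pi\theta)}{2(2W+1)\sin(\pi\theta)}\in[0,1].$$

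For $1/(2W)\le|\theta|\le1/2$ we have $|\sin(\pi\theta)|\ge1/W$, and so $\phi(\theta)\le3/4$. The Fourier transform $\hat M_i(\theta):=\sum_tM_i(t)e^{2\pi\mathrm i\theta t}$ satisfies

$$\mathbb E|\hat M_i(\theta)|^2=4^{-m}\sum_{\xi,\xi'\in X}\zeta_i(\xi)\zeta_i(\xi')\,\phi(\theta)^{\|\xi-\xi'\|_1}\le\Big(\frac{1+\phi(\theta)}2\Big)^m.$$

Let $\Delta M(t):=M(t+1)-M(t)$. For $j\in\{1,3\}$, Parseval's identity gives

$$\mathbb E\sum_t|\Delta^jM_i(t)|^2=\int_{-1/2}^{1/2}|2\sin(\pi\theta)|^{2j}\,\mathbb E|\hat M_i(\theta)|^2\,d\theta\le\frac1W\Big(\frac\pi W\Big)^{2j}+4^j\Big(\frac78\Big)^m .$$

The right-hand side is $O(W^{-2j-1})$, because $W^7\le(8/7)^m$. We sum over $i$ and apply Markov's inequality. With probability at least $9/10$, for all $t$,

$$\|\Delta M(t)\|_\infty=O(s^{1/2}W^{-3/2}),\qquad\|\Delta^3M(t)\|_\infty=O(s^{1/2}W^{-7/2}).\tag{8}$$

Moreover, $\mathbb E(a^\top\xi)^2\le mW^2$ for every $\xi$. So, with probability at least $9/10$, at least half of the points of $X$ satisfy $|a^\top\xi|\le5\sqrt m\,W$. In that case there is an integer $t_0$ with

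$$|t_0|\le5\sqrt m\,W,\qquad\mu:=\mathbf 1^\top M(t_0)\ge\frac{\beta}{22\sqrt m\,W}.\tag{9}$$

We now fix a vector $a$ that satisfies (8) and (9). The lower bound on $W$ implies

$$s^{9/2}m^2W^{-3/2}=O(\mu/m).\tag{10}$$

Next we construct the curve. Let $T:=\{t_0,\dots,t_0+2s+4\}$. Consider the quadratic polynomial map that agrees with $M$ at $t_0,t_0+1,t_0+2$. By Newton's formula and (8), on $T$ it differs from $M$ in each coordinate by at most

$$\rho:=\binom{2s+4}{3}\max_t\|\Delta^3M(t)\|_\infty=O(s^{7/2}W^{-7/2}).$$

Adding $\rho\mathbf 1$ to it, we obtain a quadratic polynomial map $\Gamma:\mathbb R\to\mathbb R^r$ with

$$0\le\Gamma(t)-M(t)\le2\rho\mathbf 1\qquad(t\in T).\tag{11}$$

Let $D(t):=\mathbf 1^\top\Gamma(t)$. By (8), (10) and (11), we have $D(t)-\mu=O(\mu/m)$ on $T$. Wherever $D(t)>0$, we define

$$\gamma(t):=\frac1{D(t)}\sum_{i=1}^r\Gamma_i(t)\,\omega(\xi^i)\in\operatorname{aff}\omega(X).$$

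The vectors $\zeta(\xi^i)$ are the unit vectors of $\mathbb R^r$. So (11) shows that, for $t\in T$, the vector $\Gamma(t)$ is a nonnegative combination of vectors $\zeta(\xi)$. Hence $\gamma(t)\in\operatorname{conv}\omega(X)\subseteq K$ for all $t\in T$.

We now look at the half-integers. For $j\in\{t_0,\dots,t_0+2s\}$, consider the polynomial

$$F_j(t):=\sum_{i=1}^r\Gamma_i(t)\Big(\sigma_{a,j}(\xi^i\xi^{i\top})-(t-j)(t-j-1)\Big).$$

Its degree is at most four. If $t$ is an integer and $\Gamma(t)$ is replaced by $M(t)$, the sum vanishes. This is because $\sigma_{a,j}\circ\Pi$ is affine and equals $(t-j)(t-j-1)$ at every $\omega(\xi)$ with $a^\top\xi=t$. For $t\in T$, the expressions in large parentheses are $O(m^2W^2)$. Thus (10) and (11) give

$$F_j(t)=O(s\rho\,m^2W^2)=O(\mu/m)\qquad(t\in T).$$

The value at $j+\frac12$ of a polynomial of degree at most four is a fixed linear combination of its values at $j,\dots,j+4$. Therefore both $F_j(j+\frac12)$ and $D(j+\frac12)-\mu$ are $O(\mu/m)$. For large $m$ we get $D(j+\frac12)>0$ and

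$$\sigma_{a,j}\big(\Pi(\gamma(j+\tfrac12))\big)=-\frac14+\frac{F_j(j+\frac12)}{D(j+\frac12)}\le-\frac18 .$$

It remains to find $j$ with $\gamma(j+\frac12)\in K$. For each polynomial $G$ in the description of $K$, the expression $D(t)^{\deg G}G(\gamma(t))$ is a polynomial in $t$ of degree at most $2\deg G$. Those that are not identically zero have at most $2s$ real roots in total. So one of the $2s+1$ disjoint intervals $[j,j+\frac12]$ contains none of these roots. For this $j$, every $G$ has the same sign at $\gamma(j)$ and at $\gamma(j+\frac12)$. Since $\gamma(j)\in K$, the point $\omega^*:=\gamma(j+\frac12)$ is in $K$. Finally, $|j|\le6\sqrt m\,W$. □

### 2.4 Counting the integer variables

We now prove the lower bound in Theorem 1. Set $m:=\lceil C_1\log s\rceil$ and $W:=(ms)^{10}$. We choose the absolute constant $C_1$ so large that Proposition 1 applies with $\beta=1$, and that $112\,m^2W^2<2^m$. Note that $2^m\le s^{C_1+1}$. Let

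$$\ell:=\Big\lfloor\tfrac12\big(\log(1/\epsilon)-(C_1+123)\log s\big)\Big\rfloor,\qquad d:=p+k\ell\le\nu\le s.$$

If $c$ is small enough, then $2\le s\le\epsilon^{-c}$ implies $\ell\ge\lfloor1/(4c)\rfloor$, and $d$ is large enough for Theorem 2. We take the instance $\mathcal I(p,k,\ell)$. For this instance,

$$\delta=d^{122}4^\ell\epsilon\le s^{-C_1-1}<\frac1{112\,m^2W^2}.$$

Suppose that an $\epsilon$-formulation $K$ of size at most $s$ has $q\le d-15m\log d$. Let $E$ and $\Pi$ be given by Theorem 2. For each $\xi\in\{0,1\}^m$, choose $\omega(\xi)\in K\cap E$ with $\Pi(\omega(\xi))=\xi\xi^\top$. Proposition 1 yields $a$, $t$ and $\omega^*\in K\cap E$ with $\sigma_{a,t}(\Pi(\omega^*))\le-1/8$.

On the other hand, the absolute values of the coefficients of the linear part of $\sigma_{a,t}$ sum to at most $m^2W^2+(2|t|+1)mW\le14m^2W^2$. By Theorem 2 we then have $\sigma_{a,t}(\Pi(\omega^*))\ge-14m^2W^2\delta>-1/8$, a contradiction. We conclude that

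$$q>p+k\ell-15m\log d\ge p+\frac k2\log\frac1\epsilon-C(k+\log\nu)\log s .$$

The upper bound combines the formulation of [5] with the midpoint argument of [10, 27]. We include it for completeness.

**Proposition 2.** *Suppose that $x^\top Hx=\alpha(x)-\sum_{j=1}^k\gamma_jy_j^2$ on $\mathcal F$, where $\gamma_1\ge\dots\ge\gamma_k\ge0$, the functions $\alpha,y_1,\dots,y_k$ are affine in $x$, and $|y_j|\le1$ on $\mathcal F$. Suppose also that there are two feasible points, with feasible midpoint, whose values of $y_1$ differ by at least 1. Let $\epsilon\in(0,1)$ and $L:=\lceil\frac12\log(4k/\epsilon)\rceil$. Then adding $O(p+kL)$ variables and linear constraints to $P$ gives an $\epsilon$-formulation with $q=p+kL$.*

*Proof.* We keep the $p$ integer variables. For each $j$, we impose (2) on new variables, with $L$ in place of $\ell$. We also introduce integer variables $z_1,\dots,z_L$ and require

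$$-1\le w_0\le1,\qquad0\le w_i^+\le2^iz_i,\qquad0\le w_i^-\le2^i(1-z_i).$$

When $z$ is integer we have $w_i=\pm(2^{i-1}+w_{i-1})$. By induction, $w_i$ can take every value in $[-2^i,2^i]$, so every $y_j\in[-1,1]$ is attained. Since $w_i^+w_i^-=0$, identity (4) gives $y_j^2=\lambda_j+4^{-L}w_0^2$. We add the constraint

$$\tau\ge\alpha(x)-\sum_j\gamma_j(\lambda_j+4^{-L}).$$

Then (F1) holds. Moreover, every point of $K_I$ satisfies $x\in\mathcal F$ and $\tau\ge x^\top Hx-k\gamma_14^{-L}\ge x^\top Hx-\epsilon\gamma_1/4$. For every $h$, the value of $g$ at the given midpoint exceeds its average at the two endpoints by at least $\gamma_1/4$. Hence $g_{\max}-g_{\min}\ge\gamma_1/4$, and (F2) follows. □

In $\mathcal I(p,k,\ell)$, two points $x(b)$ with the same integer variables attain $y_1=\pm(1-2^{-\ell})$. So Proposition 2 applies, and the proof of Theorem 1 is complete.

Proposition 2 also applies to each of the $2^p$ subregions that the algorithm in [10] constructs for an arbitrary instance, unless the objective is affine there. We can bound $\tau$ from above and join the resulting formulations by a disjunction [2], using $p$ more binary variables. Thus every instance has a linear $\epsilon$-formulation with $q\le2p+kL$. For fixed $p$, its size is polynomial in the encoding length and in $\log(1/\epsilon)$.

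## 3 The correlation polytope

In this section we prove Theorem 3. The encoding $\chi$ is no longer available, so we cannot afford a union bound over all halfspaces. Instead, we start from the violating point of Proposition 1. We restore its integrality by mixing it with points at which the violated inequality is tight.

### 3.1 Slices meet dense sets

**Proposition 3.** *There is an absolute constant $c_0>0$ such that the following holds for large $m$. Let $A\subseteq\{0,1\}^m$ have density at least $2^{-c_0m}$, let $W\le2^{c_0m}$ be a positive integer, and let $t$ be an integer with $|t|\le6\sqrt m\,W$. If $a$ is $W$-random, then with probability at least $1-2^{-c_0m}$ some $\xi\in A$ satisfies $a^\top\xi=t$.*

*Proof.* Let $R$ be the set of active coordinates. Let $\kappa(A)$ be the largest dimension of a subcube of $\{0,1\}^R$ contained in the projection of $A$ onto $R$. We show by induction on $m$ that every set $A$ of density $\alpha>0$ satisfies

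$$\mathbb E\,2^{-\kappa(A)}\le(5/6)^m/\alpha.\tag{12}$$

This is clear for $m=0$. Otherwise, let $A_0,A_1\subseteq\{0,1\}^{m-1}$ be the two sections of $A$ along the last coordinate. For some $\rho\in[0,1]$, their union has density $(1+\rho)\alpha$ and their intersection has density $(1-\rho)\alpha$.

If $m\notin R$, then $\kappa(A)=\kappa(A_0\cup A_1)$. If $m\in R$, then $\kappa(A)$ is at least the value of $\kappa$ for the larger section, whose density is at least $\alpha$. In this case we also have $\kappa(A)\ge1+\kappa(A_0\cap A_1)$, provided that $\rho<1$. So the inductive step multiplies the bound by at most

$$\frac12\left(\frac1{1+\rho}+\min\Big\{1,\frac1{2(1-\rho)}\Big\}\right).$$

This expression is convex on $[0,\frac12]$, with values $\frac34$ and $\frac56$ at the endpoints, and it is decreasing on $[\frac12,1]$. This proves (12).

Since $\log(6/5)>1/4$, Markov's inequality gives $\kappa(A)\ge m/8$, except with probability $2^{-m/8+c_0m}$. Fix such a set $R$ and a corresponding subcube, with set of free coordinates $J$. Let $t_1$ be the contribution of the fixed coordinates of the subcube to $a^\top\xi$. It suffices to write $t-t_1$ as a subset sum of $(a_i)_{i\in J}$. Take disjoint sets $J_1,J_2\subseteq J$, each of size $m':=\lfloor m/16\rfloor$.

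An active entry lies in $[W/2,W]$ with probability at least $1/4$, and likewise in $[-W,-W/2]$. By Hoeffding's inequality, except with probability $2^{-\Omega(m)}$, each of these intervals contains at least $m'/10$ entries indexed by $J_1$, and $|t-t_1|\le m'W/20$. In that case some subset sum $t_2$ over $J_1$ satisfies

$$t-t_1-t_2\in I:=\mathbb Z\cap[-W/2,W/2].$$

We finally show that every element of $I$ is likely to be a subset sum over $J_2$. Start with $T=\{0\}$. For each $i\in J_2$ in turn, replace $T$ with $(T\cup(T+a_i))\cap I$. Let $f$ and $f'$ be the values of $|T|/|I|$ before and after one step, so that $f\le f'\le2f$. Each element of $I\setminus T$ is added with probability $|T|/(2W+1)\ge f/3$. Hence, conditioned on the previous steps,

$$\mathbb E\Big[\frac1f-\frac1{f'}\Big]\ge\frac{\mathbb E[f'-f]}{2f^2}\ge\frac16\Big(\frac1f-1\Big).$$

At the end, the expectation of $1/f-1$ is therefore at most $|I|(5/6)^{m'}$. If $T\ne I$, then $1/f-1\ge1/|I|$. So $T=I$, except with probability $(W+1)^2(5/6)^{m'}$.

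For small $c_0$ and large $m$, the three failure probabilities sum to at most $2^{-c_0m}$. □

### 3.2 Restoring integrality

We use the Yao–Yao theorem [28], in the form given in [20, Theorem 3 and Proposition 4]. Consider a probability measure on $\mathbb R^e$ that vanishes on hyperplanes. Then there are a point, called the center, and a partition of $\mathbb R^e$ into $2^e$ cells of equal measure, such that every closed halfspace containing the center contains a cell. We need a discrete version.

**Claim 5.** *For every finitely supported probability measure on $\mathbb R^e$, there are a point $\psi^*$ and $2^e$ sets, each of measure at least $2^{-e}$, such that every open halfspace containing $\psi^*$ contains one of these sets.*

*Proof of claim.* The case $e=0$ is trivial. Otherwise, spread each atom uniformly over the ball of radius $\eta$ around it, and apply the Yao–Yao theorem. With each cell, associate the set of atoms whose ball meets the cell. This set has measure at least $2^{-e}$.

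The center lies in the convex hull of the balls. So, along some sequence $\eta\to0$, the sets of atoms are constant and the centers converge to a point $\psi^*$. Let $G$ be an affine function with $G(\psi^*)>0$. For small $\eta$, some cell lies in $\{G\ge G(\psi^*)/2\}$, and then $G$ is positive on all the atoms associated with that cell. ◇

Let $K$ and $\Pi$ be as in Theorem 3. Set $c:=\min\{c_0,1/40\}/13$, and suppose that $q+\log s<cm$. Each $\xi\xi^\top$ with $\xi\in\{0,1\}^m$ is a vertex of $\mathrm{COR}_m$. It is therefore the image of a point $\omega(\xi)\in K$ whose last $q$ coordinates form an integer vector $z(\xi)$. After a translation, we may assume that Claim 2 holds for this map with $v=0$. Let $\beta:=2^{-q}/(q+1)$.

**Claim 6.** *There is a linear subspace $\Lambda\subseteq\mathbb R^q$ such that $X:=\{\xi:z(\xi)\in\Lambda\}$ has density at least $\beta$, and such that $\{\xi\in X:\psi(z(\xi))>0\}$ has density at least $\beta$ for every nonzero linear functional $\psi$ on $\Lambda$.*

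*Proof of claim.* Start with $\Lambda=\mathbb R^q$. As long as some functional violates the second condition, replace $\Lambda$ with its kernel. Let $\psi_1,\dots,\psi_j$ be the functionals used, extended to $\mathbb R^q$. Note that $j\le q$.

For small $\eta>0$, the inequality $\sum_i\eta^i\psi_i(z(\xi))\ge0$ holds only if $\xi\in X$, or if the first nonzero value among the $\psi_i(z(\xi))$ is positive. The points of the second kind have density at most $j\beta$. By Claim 2, the density of $X$ is at least $2^{-q}-q\beta=\beta$. ◇

Let $W:=\lceil(ms/\beta)^{10}\rceil$. For large $m$ we have $W\le2^{11cm}$, so Propositions 1 and 3 apply. Let $a$ be $W$-random, and write $X_{a,t}:=\{\xi\in X:a^\top\xi=t\}$.

**Claim 7.** *Assume $\Lambda\ne\{0\}$. With probability at least $1/2$, for every integer $t$ with $|t|\le6\sqrt m\,W$, the origin lies in the interior of $\operatorname{conv}z(X_{a,t})$ relative to $\Lambda$.*

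*Proof of claim.* Let $e:=\dim\Lambda\le q$. Fix $t$, and let $\varepsilon_t$ be the probability that the conclusion fails for this $t$. Assume $\varepsilon_t>0$. For each $a$ for which it fails, there is a nonzero functional $\psi_a$ on $\Lambda$ that is nonpositive on $z(X_{a,t})$.

We identify functionals with vectors in $\mathbb R^e$, and scale them so that $\|\psi_a\|_\infty=1$. One facet of the cube $[-1,1]^e$ contains $\psi_a$ with probability at least $\varepsilon_t/(2e)$. We condition on this event, and apply Claim 5 in the affine hull of that facet. We obtain a functional $\psi^*\ne0$ and $2^{e-1}$ sets $\mathcal B_i$ of vectors $a$, each of probability at least $\varepsilon_t/(e2^e)$. Whenever $\xi\in X$ and $\psi^*(z(\xi))>0$, there is an index $i$ such that $\psi_a(z(\xi))>0$ for all $a\in\mathcal B_i$.

By Claim 6, a single index $i$ serves all points of a set $A\subseteq X$ of density at least $\beta2^{-q}\ge2^{-c_0m}$. By the choice of $\psi_a$, we have $a^\top\xi\ne t$ for all $\xi\in A$ and $a\in\mathcal B_i$. Proposition 3 now gives $\varepsilon_t\le q2^q2^{-c_0m}$.

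There are at most $13\sqrt m\,W$ values of $t$. The total failure probability is thus at most $13m^{3/2}2^{(12c-c_0)m}$, which tends to zero. ◇

We can therefore fix a vector $a$ that satisfies the conclusion of Proposition 1 for the set $X$, and also that of Claim 7 if $\Lambda\neq\{0\}$. We obtain an integer $t$ and a point $\omega^*\in K\cap\operatorname{aff}\omega(X)$ with $\sigma_{a,t}(\Pi(\omega^*))<0$. The last $q$ coordinates of $\omega^*$ form a vector $z^*\in\Lambda$.

If $z^*=0$, we set $\omega^\circ:=\omega^*$. Otherwise, Claim 7 gives a number $\eta>0$ and a point $\omega'\in\operatorname{conv}\omega(X_{a,t})$ whose last $q$ coordinates are $-\eta z^*$. We have $\sigma_{a,t}(\Pi(\omega'))=0$, and we set

$$\omega^\circ:=\frac{\eta\,\omega^*+\omega'}{1+\eta}.$$

In both cases $\omega^\circ$ lies in $K$, its last $q$ coordinates are zero, and $\sigma_{a,t}(\Pi(\omega^\circ))<0$. So a mixed-integer point of $K$ is mapped outside $\mathrm{COR}_m$. This contradiction proves Theorem 3. □
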